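\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}
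\title{On Zero--Error Slepian--Wolf Coding at the Joint Entropy\\
Beyond Finite--Letter Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some pairs of correlated memoryless sources can be encoded separately, at the
sum rate $H(X,Y)$, with no decoding errors at all. In Merhav's example of this
phenomenon, the reason is that each source letter is coordinated with a bin
letter. We show that coordination of letters, or of blocks of a fixed length,
is not the only possible reason.

For every integer $m\ge 40$, we construct a finite--alphabet source with
$I(X;Y)$ arbitrarily close to $m$ bits, and a pair of error--free two--pass
finite--state encoders that use $nH(X,Y)+m$ bits in total, for every length
$n$. For the same source and every $k$, each error--free pair of binning
channels on $k$--blocks, randomized or not, spends at least $m-O(\log m)$ bits
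per block more than $kH(X,Y)$. In particular, letter--by--letter coordination
saves only $O(\log m)$ bits per letter relative to ignoring the correlation. We
determine the zero--error rate region of this source exactly. It is a quadrant
whose vertex lies on the Slepian--Wolf boundary, as close as we wish to a
corner point.

We also prove two converse results, for all finite--alphabet memoryless
sources. If two--pass finite--state encoders attain the sum rate $H(X,Y)$ with
vanishing error probability, then zero--error coding with bounded redundancy is
possible. If they attain a corner point, then a single--letter error--free
binning channel attains it too. Whether the last conclusion extends to
arbitrary sequences of zero--error codes is left open.\\

\noindent
{\bf Index Terms:} Slepian--Wolf coding, zero--error coding, random binning,
finite--state encoders, graph entropy, redundancy.
\end{abstract}

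\section{Introduction}

The theorem of Slepian and Wolf (S--W) \cite{SW73} says that two correlated
memoryless sources can be compressed separately at the sum rate $H(X,Y)$,
provided that a vanishing probability of error is tolerated. Its usual proof
draws the bins uniformly at random. Merhav \cite{Merhav20} asked whether
anything is gained by drawing the bin of a source vector through a
{\it random--binning channel} (RBC), which makes the bin statistically
dependent on that vector. He found that, as a rule, such coordination does not
improve the trade--off between the error exponent and the source coding
exponent. He also pointed out an exception. If $X$ is uniform on
$\{-3,-1,+1,+3\}$ and $Y=|X|$, then one encoder can send the signs and the
other the magnitudes. The sum rate is $H(X,Y)$, and the decoder never errs.

Such exceptions are called pathological in \cite{Merhav20}, and they are not
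classified there. They are, however, the cases where the choice of bins matters
most, and so it is natural to ask what makes them possible. The example
suggests an answer: there are test channels from $X$ to $U$ and from $Y$ to
$V$, such that $U$ and $V$ are independent and together determine $(X,Y)$. More
cautiously, one would allow these channels to act on blocks of some length $k$.
Is this the only way to attain the joint entropy with zero error?

We show that it is not. Let $\Delta_k$ be the least redundancy, in bits per
block, of an error--free pair of binning channels on $k$--blocks. The suggested
answer is that $\Delta_k=0$ for some $k$. Our findings are the following.

\begin{enumerate}
\item For every $m\ge40$, there is a source with $I(X;Y)\approx m$ for which
\begin{equation}
\label{intro}
m-O(\log m)\le\Delta_k\le m\qquad\mbox{for all }k\ge1.
\end{equation}
For $k=1$, the lower bound says that coordination exploits almost none of the
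correlation. The upper bound says that this loss is paid once per block, however
long the block is. It is achieved by a fixed pair of finite--state encoders,
each making one forward and one backward pass over its input. The zero--error
rate region is exactly the quadrant with vertex
$(H(X|Y)+\delta,\,H(Y)-\delta)$, where $\delta>0$ can be made arbitrarily small
(Theorem \ref{thm1}).
\item For every finite--alphabet memoryless source, encoders of this kind can
attain the sum rate $H(X,Y)$ only if $\sup_k\Delta_k<\infty$. This holds even
if their error probability is merely required to vanish. They can attain the
corner point $(H(X|Y),H(Y))$ only if $\Delta_1=0$ (Theorem \ref{thm2}).
\end{enumerate}

Thus, for finite--state encoders, the suggested answer is correct when $Y$ is
only side information. It can fail by almost the entire mutual information once
the second encoder saves $\delta$ bits per letter, for an arbitrarily small
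$\delta>0$. The sources in item 1 are built for the purpose. Their alphabets
are large, and they grow as $\delta$ decreases.

A few words on earlier work are in order. Zero--error coding with side
information was reduced to graph coloring by Witsenhausen \cite{Wit76}, and its
relation to K\"orner's graph entropy \cite{Korner73} was developed by Alon and
Orlitsky \cite{AO96}. For two encoders, Koulgi, Tuncel, Regunathan and Rose
\cite{KTRR03} gave single--letter inner and outer bounds and a multi--letter
characterization. Exact solutions are rare even for one encoder; see
\cite{CLR24} for an account. For the Shannon capacity of a graph, it is known
that the limit need not be attained at a finite length \cite{GW90},
\cite{LS25}, and codes generated by finite automata are studied in
\cite{Meiburg24}. Those works concern the zero--error limit in its own right.
Here, that limit has to coincide with the ordinary S--W sum rate, which leaves
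no slack in the code.

Our construction borrows three ideas. The first is that two distinct vertices
are told apart either by a graph or by its complement. This underlies Shannon's
code for the pentagon \cite{Shannon56}, and Alon and Orlitsky \cite{AO95}
combined it with Ramsey graphs to obtain large savings from coding two letters
jointly. The second is Erd\H{o}s's random construction of such graphs
\cite{Erdos47}. The third is the recovery of a line from two of its values, as
in Shamir's secret sharing \cite{Shamir79}. The proof of Theorem \ref{thm2} is
related in spirit to the theory of finite--to--one codes in symbolic dynamics
\cite{LM95}, but it uses only information inequalities and martingale
convergence.

The paper is organized as follows. Section \ref{nc} fixes the notation, and
Section \ref{pso} defines the problem. Section \ref{main} describes the source
and states the main theorem. Section \ref{conv} presents the converse results
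for general sources. All proofs appear in Section \ref{proofs}.

\section{Notation Conventions}
\label{nc}

We use capital letters for random variables, lower case letters for their
values, and calligraphic letters for sets. The string $(X_i,\ldots,X_j)$ is
written $X_i^j$, and the subscript is dropped when $i=1$. Bold letters denote
whole sequences. Logarithms are to the base 2. The empirical distribution of
$\bx$ is $\hat P_{\bx}$, its entropy is $\hat H(\bx)$, and $\hat I(\bx;\bu)$ is
the empirical mutual information. We write $U-X-Y$ for a Markov chain.

For a graph $G$, the size of a largest independent set is $\alpha(G)$. In the
strong power $G^k$, two distinct $k$--tuples are adjacent if their components
are equal or adjacent in every coordinate. For a distribution $P$ on the
vertices, the graph entropy \cite{Korner73} is
\begin{equation}
H(G,P)=\min I(X;U),
\end{equation}
where $X\sim P$ and $U$ is a random independent set of $G$ that contains $X$.
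The minimum is over a compact set of channels that does not depend on $P$, so
$H(G,P)$ is continuous in $P$. If $U$ is any random variable such that the
support of $X$ given $U$ is always an independent set, then
$I(X;U)\ge H(G,P)$, by data processing.

\section{Problem Setting and Objectives}
\label{pso}

Let $\{(X_i,Y_i)\}$ be independent copies of a pair $(X,Y)\sim P_{XY}$ on a
finite alphabet $\calX\times\calY$, with strictly positive marginals. We call
$x$ and $y$ {\it partners} if $P_{XY}(x,y)>0$. The {\it confusability graph}
$G_X$ joins two distinct letters of $\calX$ if they have a common partner, and
$G_Y$ is defined in the same way. The confusability graphs of $k$--blocks are
then $G_X^k$ and $G_Y^k$.

A {\it zero--error code} of length $n$ is a pair of bin assignments, $f$ on
$\calX^n$ and $g$ on $\calY^n$, such that $(f(X^n),g(Y^n))$ determines
$(X^n,Y^n)$ with probability one. Each bin is described by a uniquely
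decipherable binary code, and the rates are the expected lengths divided by
$n$. The {\it zero--error rate region} is the closure of the set of pairs
$(R_X,R_Y)$ that are at least as large as the rates of some zero--error code.

An {\it error--free $k$--letter pair} consists of two channels, $A(u|x^k)$ and
$B(v|y^k)$, with arbitrary finite output alphabets, such that
\begin{equation}
U-X^k-Y^k-V,\qquad H(X^k,Y^k|U,V)=0.
\end{equation}
This includes all zero--error codes of length $k$. We charge such a pair only
$I(X^k;U)$ and $I(Y^k;V)$ bits, which are lower bounds on the cost of
describing $U$ and $V$. Since
\begin{equation}
\label{identity}
I(X^k;U)+I(Y^k;V)=I(X^k,Y^k;U,V)+I(U;V)=kH(X,Y)+I(U;V),
\end{equation}
the least redundancy per block is
\begin{equation}
\Delta_k=\inf I(U;V),
\end{equation}
where the infimum is over all error--free $k$--letter pairs. Time--sharing only
averages $I(U;V)$, so it cannot reduce $\Delta_k$. Sending both sources in full
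shows that $\Delta_k\le kI(X;Y)$. In an error--free pair, two confusable blocks
cannot produce the same $u$, since their common partner could then produce the
same $v$ in both cases. Hence,
\begin{equation}
\label{gebound}
I(X^k;U)\ge H(G_X^k,P_X^k),\qquad I(Y^k;V)\ge H(G_Y^k,P_Y^k).
\end{equation}

We also refer to the {\it RBC ensembles} of \cite{Merhav20}. There, $\calU$ and
$\calV$ are fixed finite alphabets. Each $\bx\in\calX^n$ is independently
assigned a bin $\bu\in\calU^n$, with a probability $A(\bu|\bx)$ that is a
function of the joint type of $(\bx,\bu)$. The bin is described by
$n\hat H(\bu)+O(\log n)$ bits. The second source is treated likewise. The error
exponent is that of the ensemble--average error probability,
$\bar P_{\rm err}$.

Finally, a {\it two--pass finite--state encoder} has a forward state $z_i^+$
and a backward state $z_i^-$. It maps $x^n$ to $u^n$ according to
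\begin{equation}
z_i^+=\nu^+(z_{i-1}^+,x_i),\qquad z_{i-1}^-=\nu^-(z_i^-,x_i),\qquad
u_i=\phi(z_{i-1}^+,x_i,z_i^-).
\end{equation}
The state sets and the output alphabet are finite. The functions $\nu^+$,
$\nu^-$, $\phi$ and the entry states $z_0^+$, $z_n^-$ do not depend on $n$.
This is Sch\"utzenberger's bimachine \cite{Sch61}. It includes ordinary
finite--state encoders, sliding--block encoders, and repeated use of a block
code.

Our objective is to compare what these finite--state encoders can achieve on
the line $R_X+R_Y=H(X,Y)$ with what error--free $k$--letter pairs and RBC
ensembles can achieve there.

\section{Zero Error at the Joint Entropy}
\label{main}

We begin with the tool for the lower bounds. It is an entropic version of a
familiar bound on independent sets in strong products \cite{Hales73}.

\begin{lemma}
\label{lemma1}
If $P$ is a mixture of uniform distributions on cliques of $G$, each of size
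$\kappa$, then for every $k\ge1$,
\begin{equation}
H(G^k,P^k)\ge k\log\kappa+\max\{0,\;H(P)-\log\kappa-\log\alpha(G)\}.
\end{equation}
\end{lemma}

The second term does not depend on $k$. We therefore look for a source where
the two clique sizes multiply to $2^{H(X,Y)}$, where $\alpha(G_X)$ is small,
and where both clique bounds can be approached simultaneously.

Let $q=2^m$, let $\F$ be the field with $q$ elements, and let $\K\supset\F$ be
the field with $q^2$ elements. In both fields, sums and differences coincide. A
{\it line} in $\K$ is a set $c+h\F$ with $c,h\in\K$ and $h\ne0$. Given a
partition $\K=\calC_1\cup\calC_2$, define
\begin{equation}
\calA=\calC_1\times\K,\qquad \calB=\calC_2\times\K.
\end{equation}
We say that $(c,a)\in\calA$ and $(c',b)\in\calB$ {\it match} if
\begin{equation}
\label{match}
\frac{a+b}{c+c'}\in\F.
\end{equation}
Each member of $\calA$ matches $|\calB|/q$ members of $\calB$, and each member
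of $\calB$ matches $|\calA|/q$ members of $\calA$.

\begin{lemma}
\label{lemma2}
Let $m\ge3$.
\begin{enumerate}
\item There is a partition $\F\setminus\{0\}=\calL\cup\calR$ with the following
property. If the sums of two distinct members of a subset of $\F$ all lie in
$\calL$, or all lie in $\calR$, then that subset has at most $(2m+1)^3$
members.
\item There is a partition $\K=\calC_1\cup\calC_2$ into non--empty sets such
that any two members of $\calA$ match a common member of $\calB$, and any two
members of $\calB$ match a common member of $\calA$.
\end{enumerate}
\end{lemma}

Fix such partitions, and define
\begin{equation}
\calD=\{(\sigma,\tau)\in\F^2:~\sigma\in\calL~\mbox{or}~\tau\in\calR\},\qquad
\calE=\big\{\{p,p+d\}:~p\in\F^2,~d\in\calD\big\}.
\end{equation}
The members of $\calE$ will be called {\it edges}. The {\it direction} $d(e)$
of an edge $e$ is the sum of its two points. Note that
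\begin{equation}
\label{diag}
(w,w)\in\calD\qquad\mbox{for every }w\ne0.
\end{equation}

The set $\calD$ is suited to a code that links each point to the next one.
Suppose that points $p_j=(s_j,t_j)$, $1\le j\le r$, are described by the $r+1$
sums
\begin{equation}
\label{links}
\lambda_j=t_j+s_{j+1},\qquad 0\le j\le r,\qquad t_0=s_{r+1}=0.
\end{equation}
If two distinct sequences have the same sums, then their differences
$(\sigma_j,\tau_j)$ satisfy $\sigma_1=0$, $\sigma_{j+1}=\tau_j$ and $\tau_r=0$.
These differences cannot all lie in $\calD\cup\{(0,0)\}$. If they did, the
first non--zero $\tau_j$ would lie in $\calR$, and so would every later one,
including $\tau_r$. The next lemma is the stronger form of this observation
that we need. In it, the decoder knows only the directions of the edges.

\begin{lemma}
\label{lemma3}
There is a two--pass finite--state machine that maps every sequence of edges
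$e_1,\ldots,e_r$ to points $\hat p_j\in e_j$, with the following property. For
any points $p_j\in e_j$, the bits $\beta_j\in\{0,1\}$ defined by
$p_j=\hat p_j+\beta_jd(e_j)$ are determined by the directions
$d(e_1),\ldots,d(e_r)$ and the sums (\ref{links}).
\end{lemma}

We can now define the source. Let $N$ be a positive integer, and let $\calO$
consist of $\F$ and $N$ further symbols, called {\it blanks}. The alphabets are
\begin{equation}
\calX=\calO\times\F^2\times\calA,\qquad \calY=\calY_1\cup\calY_2,\qquad
\calY_1=\{1,\ldots,N\}\times\F,\qquad \calY_2=\calE\times\calB.
\end{equation}
A letter $x=(o,s,t,c,a)$ has partners of two kinds.
\begin{itemize}
\item {\it First kind:} $y=(l,w)\in\calY_1$ is a partner of $x$ if $o$ is a
blank and $s+t=w$, or if $o\in\F$ and $s+t=o$.
\item {\it Second kind:} $y=(e,c',b)\in\calY_2$ is a partner of $x$ if
$(s,t)\in e$ and $(c,a)$ matches $(c',b)$.
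\end{itemize}
We let $P_{XY}$ be uniform over all pairs of partners, and we set
\begin{equation}
\kappa_X=q|\calO||\calA|,\qquad \kappa_Y=Nq+|\calD||\calB|,\qquad
R_X^*=\log\kappa_X,\qquad R_Y^*=\log\kappa_Y.
\end{equation}
Finally, let $\gamma_m=m-6\log(2m+1)$. This number exceeds 1 for all $m\ge40$.

\begin{theorem}
\label{thm1}
Let $m\ge40$ and $0<\epsilon<1$. For all sufficiently large $N$, the above
source satisfies $|I(X;Y)-m|<\epsilon$ and
\begin{equation}
\label{vertex}
R_X^*=H(X|Y)+\delta,\qquad R_Y^*=H(Y)-\delta,\qquad
\mbox{for some }0<\delta<\epsilon.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item There are two two--pass finite--state encoders which, for every $n$, form
a zero--error code with at most $2^{nR_X^*+m}$ and $2^{nR_Y^*}$ bins,
respectively.
\item For every $k\ge1$,
\begin{equation}
\label{lower}
H(G_X^k,P_X^k)\ge kR_X^*+\gamma_m-\epsilon,\qquad H(G_Y^k,P_Y^k)\ge kR_Y^*,
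\end{equation}
and
\begin{equation}
\label{delta}
0<\gamma_m-\epsilon\le\Delta_k\le m.
\end{equation}
\item The zero--error rate region is
$\{(R_X,R_Y):~R_X\ge R_X^*,~R_Y\ge R_Y^*\}$. Its least sum rate is $H(X,Y)$,
and no error--free $k$--letter pair attains this sum rate, for any $k$.
\end{enumerate}
\end{theorem}

Each part of the source has its own role. When $N$ is large, almost all letters
are of the first kind with a blank $o$. For these letters, the correlation is
simply that both encoders know $s+t$. The rare letters of the second kind make
$\alpha(G_X)$ small, and thereby prevent a letter--by--letter scheme from using
this correlation. The rare letters with $o\in\F$ create large cliques in $G_Y$,
which prevent the second encoder from using it instead. The matching components
carry $m$ bits of correlation that neither encoder can remove by itself. The
code fills these $m$ bits with the value of $t$, which both encoders know in
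effect, thanks to Lemma \ref{lemma3}.

The code in part 1 has a fixed rate. Both its error exponent and its excess
code--length exponent are therefore infinite, at any threshold rates above
$(R_X^*,R_Y^*)$. The next corollary shows how far the ensembles of
\cite{Merhav20} are from this performance.

\begin{corollary}
\label{cor}
Apply an RBC ensemble to the $k$--th extension of the source of Theorem
\ref{thm1}, with $k$ fixed. If its error exponent is infinite, then for every
$\eta>0$, with probability tending to one,
\begin{equation}
\frac{\hat H(\bu)+\hat H(\bv)}{k}\ge H(X,Y)+\frac{\gamma_m-\epsilon}{k}-\eta.
\end{equation}
For $k=1$, the right--hand side is at least
$H(X)+H(Y)-6\log(2m+1)-2\epsilon-\eta$.
\end{corollary}

\section{Limits of Finite--State Encoders for General Sources}
\label{conv}

Theorem \ref{thm1} raises two questions. Is a bounded sequence $\{\Delta_k\}$ a
peculiarity of our source? And can $\delta$ be taken to be zero, so that $Y$
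becomes ordinary side information? For finite--state encoders, the answer to
both is negative.

\begin{theorem}
\label{thm2}
Let $P_{XY}$ be any finite--alphabet memoryless source. Suppose that two
two--pass finite--state encoders produce outputs $U^n$ and $V^n$ with
\begin{equation}
\label{hyp}
H(U^n)+H(V^n)\le nH(X,Y)+o(n),
\end{equation}
and that $(X^n,Y^n)$ can be decoded from $(U^n,V^n)$ with an error probability
that tends to zero. Let $S$ be the product of the sizes of their four state
sets.
\begin{enumerate}
\item For every $k$, there is a zero--error code of length $k$ with
$I(f(X^k);g(Y^k))\le3\log S$. In particular, $\Delta_k\le3\log S$, and the
least zero--error sum rate is $H(X,Y)$.
\item If, in addition, $H(U^n)\le nH(X|Y)+o(n)$, then there is a
finite--alphabet random variable $U$ such that
\begin{equation}
\label{single}
U-X-Y,\qquad I(U;Y)=0,\qquad H(X|U,Y)=0.
\end{equation}
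In particular, $I(X;U)=H(X|Y)$ and $\Delta_1=0$.
\end{enumerate}
\end{theorem}

Part 1 gives the exceptional sources of \cite{Merhav20} a meaning outside
zero--error theory. If a fixed pair of these encoders is exactly optimal in the
ordinary S--W sense, then the source admits zero--error coding at the joint
entropy. For instance, no such pair exists when $P_{XY}$ is strictly positive
and $X$ and $Y$ are dependent, because then $\Delta_k=kI(X;Y)$. Theorem
\ref{thm1} shows that the conclusion of part 1 cannot be strengthened to
$\inf_k\Delta_k=0$.

Part 2 says that at a corner point, the sign--and--magnitude example is
representative, with the variable $U$ of (\ref{single}) in the role of the
sign. Theorem \ref{thm1} shows that this has no approximate version that is
uniform in the alphabet sizes: $\delta$ can be arbitrarily small while
$\Delta_1$ is arbitrarily large.

Our proof of part 2 depends on the finiteness of the state sets. We do not know
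whether (\ref{single}) is necessary for an arbitrary sequence of zero--error
codes to approach the rate $H(X|Y)$.

\section{Proofs}
\label{proofs}

\subsection{Proof of Lemma \ref{lemma1}}

Let $(K_i,X_i)$, $1\le i\le k$, be independent pairs, where $K_i$ is a random
clique drawn from the mixture and $X_i$ is uniform on $K_i$. Let $U$ be a
random independent set of $G^k$ that contains $X^k$, generated so that
$U-X^k-K^k$. The product $K_1\times\cdots\times K_k$ is a clique of $G^k$, so
$X^k$ is its only member in $U$. Therefore,
\begin{equation}
I(X^k;U)=I(X^k,K^k;U)\ge I(X^k;U|K^k)=k\log\kappa.
\end{equation}
Next, consider two distinct members of $U$ whose coordinates $2,\ldots,k$ lie
in $K_2,\ldots,K_k$. They are equal or adjacent in each of these coordinates,
so their first coordinates must be distinct and non--adjacent. There are thus
at most $\alpha(G)$ such members, and
\begin{equation}
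I(X^k;U)\ge I(X^k;U|K_2^k)\ge H(P)+(k-1)\log\kappa-\log\alpha(G).
\end{equation}
The two bounds together give the lemma.

\subsection{Proof of Lemma \ref{lemma2}}

Call a subset of $\F$ a {\it Sidon set} if its unordered pairs of distinct
members have distinct sums. Assign each non--zero element to $\calL$ or $\calR$
by an independent fair coin, and let $j=2m+2$. The probability that some Sidon
set of size $j$ has all its sums in one class is at most
\begin{equation}
2^{mj}\cdot2^{1-j(j-1)/2}=2^{-m}<1.
\end{equation}
Fix a partition for which this does not happen. Let $M\subseteq\F$ have all its
sums in one class, and let $M_0$ be a maximal Sidon subset of $M$. Then
$|M_0|\le2m+1$. By maximality, each $w\in M\setminus M_0$ satisfies
$w+w_1=w_2+w_3$ for some $w_1,w_2,w_3\in M_0$. Each $w\in M_0$ equals $w+w+w$.
Hence $|M|\le|M_0|^3$, which proves the first part.

For the second part, assign each element of $\K$ to $\calC_1$ or $\calC_2$ by
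an independent fair coin. There are $q^2+q$ lines, each with $q$ points, and
$(q^2+q)2^{1-q}<1$ for $q\ge8$. We may therefore fix a partition in which every
line meets both classes.

Let $(c,a)$ and $(\tilde c,\tilde a)$ be members of $\calA$. It suffices to
find $c'\in\calC_2$ and $w,\tilde w\in\F$ such that
\begin{equation}
\label{span}
a+\tilde a=(c+c')w+(\tilde c+c')\tilde w,
\end{equation}
since $(c',\,a+(c+c')w)$ then matches both. There are three cases.
\begin{itemize}
\item If $c\ne\tilde c$, take $c'\in\calC_2$ on a line that is parallel to, and
distinct from, the line through $c$ and $\tilde c$. Then $c+c'$ and
$\tilde c+c'$ form a basis of $\K$ over $\F$, so (\ref{span}) has a solution.
\item If $c=\tilde c$ and $a\ne\tilde a$, take $c'\in\calC_2$ on the line
$c+(a+\tilde a)\F$. Since $c'\ne c$, we have $a+\tilde a\in(c+c')\F$.
\item If the two members coincide, any $c'\in\calC_2$ will do.
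\end{itemize}
The claim about two members of $\calB$ follows by symmetry.

\subsection{Proof of Lemma \ref{lemma3}}

For each additive subgroup $\Sigma$ of $\F$, fix a set $\calT(\Sigma)$ that
contains exactly one member of each coset of $\Sigma$. Write
$d(e_j)=(\sigma_j,\tau_j)$. Call an index $j\in\{1,\ldots,r\}$ {\it left} if
$\sigma_j\in\calL$, and {\it right} otherwise. A right index has
$\tau_j\in\calR$. For $0\le j\le r$, let $\Sigma_j$ be the subgroup generated
by $\tau_j$, if $j$ is right, and by $\sigma_{j+1}$, if $j+1$ is left. If
neither applies, then $\Sigma_j=\{0\}$.

We claim that for any $\lambda_0,\ldots,\lambda_r\in\F$, the system
\begin{equation}
\label{system}
\lambda_j+\beta_j\tau_j+\beta_{j+1}\sigma_{j+1}\in\calT(\Sigma_j),
\qquad 0\le j\le r,
\end{equation}
has exactly one solution $\beta^r\in\{0,1\}^r$. Here the terms involving
$\beta_0$ and $\beta_{r+1}$ are absent. The conditions in (\ref{system}) act as
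follows.
\begin{itemize}
\item If $j$ is right and $j+1$ is left, then $\tau_j\in\calR$ and
$\sigma_{j+1}\in\calL$ are distinct and non--zero. Thus $|\Sigma_j|=4$, and
condition $j$ holds for exactly one pair $(\beta_j,\beta_{j+1})$.
\item If $1$ is left, then condition $0$ holds for exactly one $\beta_1$. If
$r$ is right, then condition $r$ holds for exactly one $\beta_r$.
\item If $j$ and $j+1$ are both left, then for each $\beta_j$, condition $j$
holds for exactly one $\beta_{j+1}$.
\item If $j$ and $j+1$ are both right, then for each $\beta_{j+1}$, condition
$j$ holds for exactly one $\beta_j$.
\item In all other cases, $\calT(\Sigma_j)=\F$, and condition $j$ always holds.
\end{itemize}
A maximal run of left indices starts at $1$ or just after a right index. Its
first bit is therefore fixed, and the others follow by a forward recursion. A
maximal run of right indices ends at $r$ or just before a left index, and its
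bits follow by a backward recursion. This proves the claim.

Now let $\lambda_0,\ldots,\lambda_r$ be the sums (\ref{links}) of any points
$p_j\in e_j$. The left--hand sides of (\ref{system}) are then the sums of the
points $p_j+\beta_jd(e_j)$. By the claim, exactly one sequence
$\hat p_j=(\hat s_j,\hat t_j)\in e_j$ has its $j$--th sum in $\calT(\Sigma_j)$
for all $j$. This sequence depends on the edges alone. The bits that relate it
to $\{p_j\}$ are the solution of (\ref{system}), and that system involves only
the directions and the sums.

It remains to describe the machine. By the above recursions, if $j$ is left,
then $\hat p_j$ is a function of $e_j$ when $j=1$, of $(e_{j-1},e_j)$ when
$j-1$ is right, and of $(\hat p_{j-1},e_j)$ when $j-1$ is left. So the forward
state stores the last edge read, together with its point if its index is left.
Symmetrically, the backward state stores the next edge, together with its point
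if its index is right. Both passes start from an empty state.

\subsection{Proof of Theorem \ref{thm1}}

{\it The entropies.} Each $y\in\calY_1$ has $\kappa_X$ partners. Each
$y\in\calY_2$ has $2|\calO||\calA|/q=2\kappa_X/q^2$ partners, and
$|\calY_2|=q^2|\calD||\calB|/2$. The number of pairs of partners is therefore
$\kappa_X\kappa_Y$, so that
\begin{equation}
\label{joint}
H(X,Y)=R_X^*+R_Y^*,\qquad
P_Y(y)=\begin{cases}1/\kappa_Y, & y\in\calY_1,\\
2/(q^2\kappa_Y), & y\in\calY_2.\end{cases}
\end{equation}
It follows that $H(Y)=R_Y^*+\delta$, where
\begin{equation}
\delta=\frac{(2m-1)|\calD||\calB|}{Nq+|\calD||\calB|}.
\end{equation}
This is positive and tends to zero as $N\to\infty$, which gives (\ref{vertex}).

Given either kind, the components $(o,s,c,a)$ of $X$ are uniform over their
$\kappa_X$ values. If $o$ is a blank, then $t$ is conditionally uniform as
well. The same statements then hold without conditioning on the kind. Hence
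$\theta=H(X)-R_X^*$ satisfies
\begin{equation}
\label{theta}
\frac{N}{N+q}\cdot m\le\theta\le m.
\end{equation}
Since $I(X;Y)=\theta+\delta$, we have $|I(X;Y)-m|<\epsilon$ and
$\theta>m-\epsilon$ for all large $N$.

\medskip\noindent
{\it Part 1.} Fix $\xi\in\K\setminus\F$. Given $x_i=(o_i,s_i,t_i,c_i,a_i)$, and
with $t_0=0$, the first encoder outputs
\begin{equation}
u_i=(o_i,\;t_{i-1}+s_i,\;c_i,\;a_i+c_i\xi t_i),
\end{equation}
and it appends $t_n$ to the last output. Its forward state is $t_{i-1}$, and
its backward state only indicates whether $i=n$. It has at most $q\kappa_X^n$
bins.

The second encoder applies the machine of Lemma \ref{lemma3} to the edges that
appear in the letters of $\calY_2$. It leaves both states unchanged at the
letters of $\calY_1$. If $(\hat s_i,\hat t_i)$ is the point produced at
position $i$, then the output is
\begin{equation}
v_i=\begin{cases} y_i, & y_i\in\calY_1,\\
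(d(e_i),\;c_i',\;b_i+c_i'\xi\hat t_i), & y_i=(e_i,c_i',b_i)\in\calY_2.
\end{cases}
\end{equation}
The two sets of outputs are regarded as disjoint, and together they have
$\kappa_Y$ members. So this encoder has at most $\kappa_Y^n$ bins.

The decoder proceeds in four steps.
\begin{enumerate}
\item It reads the kind of each position from $v_i$. At a position of the first
kind, it knows $o_i$ and $y_i$, and hence $s_i+t_i$.
\item Let $i_1<\cdots<i_r$ be the positions of the second kind. Put $i_0=0$,
$i_{r+1}=n+1$ and $s_{n+1}=0$. The decoder has $t_{i-1}+s_i$ for
$1\le i\le n+1$, so it can compute
\begin{equation}
t_{i_j}+s_{i_{j+1}}=\sum_{i_j<i\le i_{j+1}}(t_{i-1}+s_i)
+\sum_{i_j<i<i_{j+1}}(s_i+t_i),\qquad 0\le j\le r.
\end{equation}
These are the sums (\ref{links}) of the points at the positions of the second
kind. The decoder also has the directions. By Lemma \ref{lemma3}, it learns
$t_i+\hat t_i$ at each of these positions.
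\item At each position of the second kind, it adds $c_i'\xi(t_i+\hat t_i)$ to
the last component of $v_i$, and obtains $b_i+c_i'\xi t_i$. It then computes
\begin{equation}
\frac{(a_i+c_i\xi t_i)+(b_i+c_i'\xi t_i)}{c_i+c_i'}
=\frac{a_i+b_i}{c_i+c_i'}+\xi t_i.
\end{equation}
The first term on the right lies in $\F$, by (\ref{match}), and $\{1,\xi\}$ is
a basis of $\K$ over $\F$. This determines $t_i$.
\item For $i=1,\ldots,n$ in turn, it finds $s_i$ from $t_{i-1}$ and $u_i$, and
then $t_i$ from step 1 or step 3. Knowing $t_i$, it finds $a_i$. At a position
of the second kind, it also finds $b_i$, and it recovers $e_i$ from the point
$(s_i,t_i)$ and the direction $d(e_i)$.
\end{enumerate}
Thus, every pair $(x^n,y^n)$ of positive probability is decoded correctly.

\medskip\noindent
{\it Part 2.} Consider two distinct letters of $\calX$ whose points $(s,t)$ are
equal or differ by a member of $\calD$. Some edge $e$ contains both points, and
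by Lemma \ref{lemma2}, some $(c',b)$ matches both of their
$\calA$--components. The two letters therefore have the common partner
$(e,c',b)$, and they are adjacent in $G_X$. This has two consequences.

First, the members of an independent set of $G_X$ have distinct points, and no
two of these points differ by a member of $\calD$. The distinct values of $s$
among them have all their pairwise sums in $\calR$, and the distinct values of
$t$ have all their pairwise sums in $\calL$. By Lemma \ref{lemma2},
\begin{equation}
\label{alpha}
\alpha(G_X)\le(2m+1)^6.
\end{equation}

Second, by (\ref{diag}), the $q$ sets $\{x:~s+t=w\}$, $w\in\F$, partition
$\calX$ into cliques of size $\kappa_X$. Given that $Y\in\calY_2$, the letter
$X$ is uniform on $\calX$, because every $x$ has $|\calD||\calB|/q$ partners of
the second kind. Given $Y=y\in\calY_1$, it is uniform on the $\kappa_X$
partners of $y$, which also form a clique. Hence $P_X$ is a mixture of uniform
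distributions on cliques of size $\kappa_X$. Lemma \ref{lemma1} and
(\ref{alpha}) now give
\begin{equation}
H(G_X^k,P_X^k)\ge kR_X^*+\theta-6\log(2m+1)\ge kR_X^*+\gamma_m-\epsilon.
\end{equation}

Turning to the second source, define for each $p=(s,t)\in\F^2$ the set
\begin{equation}
K_p=\calY_1\cup\{(e,c',b)\in\calY_2:~p\in e\},
\end{equation}
which has $\kappa_Y$ members. The letter $x=(o,s,t,c,a)$ with $o=s+t\in\F$ is a
partner of all of $\calY_1$. It is also a partner of every $(e,c',b)\in K_p$
for which $(c',b)$ matches $(c,a)$. By Lemma \ref{lemma2}, we can choose
$(c,a)$ to match any two members of $\calB$. So $K_p$ is a clique of $G_Y$. If
$p$ is uniform on $\F^2$, and $Y$ is uniform on $K_p$, then $Y$ has the
distribution in (\ref{joint}). Lemma \ref{lemma1} gives
$H(G_Y^k,P_Y^k)\ge kR_Y^*$, and (\ref{lower}) is proved.

The lower bound in (\ref{delta}) follows from (\ref{identity}),
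(\ref{gebound}), (\ref{lower}) and (\ref{joint}). For the upper bound, apply
(\ref{identity}) to the code of part 1, whose two outputs have entropies that
add up to at most $kH(X,Y)+m$.

\medskip\noindent
{\it Part 3.} The quadrant is achievable by part 1. Conversely, the expected
length of a uniquely decipherable description of $f(X^n)$ is at least
$H(f(X^n))=I(X^n;f(X^n))$, and the same applies to $g(Y^n)$. By (\ref{gebound})
and (\ref{lower}), every zero--error code therefore has $R_X\ge R_X^*$ and
$R_Y\ge R_Y^*$. The remaining assertions follow from (\ref{joint}) and
(\ref{delta}).

\subsection{Proof of Corollary \ref{cor}}

We regard $k$--blocks as letters, and let $n$ be the number of such letters.
Let $\rho$ be the smallest positive probability of a pair of letters. Call
$(\bx,\bu)$ {\it bad} if there are $i$ and $j$ such that $u_i=u_j$, while $x_i$
and $x_j$ are adjacent in $G_X^k$.

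Given a bad pair, let $\bx'$ be obtained from $\bx$ by exchanging $x_i$ and
$x_j$. The joint type with $\bu$ does not change, so $A(\bu|\bx')=A(\bu|\bx)$.
Also, $\bx$ and $\bx'$ have a common partner $\by$, and both $(\bx,\by)$ and
$(\bx',\by)$ have probability at least $\rho^n$. With probability
$A(\bu|\bx)^2$, both $\bx$ and $\bx'$ are assigned to the bin $\bu$, and then
any decoder errs on one of these two pairs. Thus
$\bar P_{\rm err}\ge\rho^nA(\bu|\bx)^2$. The probability that the source vector
and its bin form a bad pair is consequently at most
\begin{equation}
|\calU|^n\sqrt{\bar P_{\rm err}/\rho^n},
\end{equation}
which tends to zero when the error exponent is infinite.

If $(\bx,\bu)$ is not bad, then the source letters that appear together with
any given bin letter form an independent set. Hence,
\begin{equation}
\hat H(\bu)\ge\hat I(\bx;\bu)\ge H(G_X^k,\hat P_{\bx}).
\end{equation}
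By continuity and the law of large numbers, the right--hand side tends in
probability to $H(G_X^k,P_X^k)$. The same argument applies to the second
source, and the first assertion follows from (\ref{lower}). The second follows
from $I(X;Y)<m+\epsilon$.

\subsection{Proof of Theorem \ref{thm2}}

Write $W_i=(X_i,Y_i)$. We combine the two encoders into one machine with input
$W_i$ and output $(U_i,V_i)$. Let $Z_i^+$ and $Z_i^-$ be its forward and
backward states, and let $Z_i=(Z_i^+,Z_i^-)$, which takes at most $S$ values.
We keep only the forward states, and the backward states, that can be reached
from the prescribed entry states by inputs of positive probability. By Fano's
inequality and (\ref{hyp}),
\begin{equation}
\label{small}
H(W^n|U^n,V^n)=o(n),\qquad I(U^n;V^n)=o(n).
\end{equation}

\medskip\noindent
{\it Step 1: other entry states.} We show that (\ref{small}) remains true if
the two passes start from any reachable states $z^+$ and $z^-$. Choose a prefix
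that leads the forward pass to $z^+$, and a suffix that leads the backward pass
to $z^-$. Consider a longer input, of length $n'=n+O(1)$, with room for this
prefix, a middle block of length $n$, and this suffix. Let $\Theta$ denote the
source letters outside the middle block, and let $\Omega$ be the event that
they equal the chosen prefix and suffix. The probability of $\Omega$ is
positive and does not depend on $n$.

Given $\Omega$, the middle block is memoryless, and it is encoded from the
entry states $z^+$ and $z^-$. The mutual information between its two output
strings is at most
\begin{equation}
\frac{I(U^{n'};V^{n'}|\Theta)}{\Pr\{\Omega\}}\le
\frac{I(U^{n'};V^{n'})+H(\Theta)}{\Pr\{\Omega\}}=o(n).
\end{equation}
Given $\Omega$, the outputs outside the middle block are functions of the two
states with which the passes leave that block. The conditional entropy of the
middle block, given its own outputs, is therefore at most
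\begin{equation}
\log S+\frac{H(W^{n'}|U^{n'},V^{n'})}{\Pr\{\Omega\}}=o(n).
\end{equation}

\medskip\noindent
{\it Step 2: a stationary version.} The forward states form a finite Markov
chain, and so do the backward states in reversed time. Let $\pi^+$ and $\pi^-$
be stationary distributions of these chains. For integers $a<b$, draw
$Z_a^+\sim\pi^+$, $Z_b^-\sim\pi^-$ and $W_{a+1}^b$ independently, and run the
machine. These distributions are consistent under shrinking of the interval.
They therefore define a stationary process $\{(W_i,U_i,V_i,Z_i)\}$, indexed by
all the integers. From now on we work with this process, and $\bU$ and $\bY$
denote doubly infinite sequences.

The process has the following property.
\begin{quote}
(M) Given $Z_i$, the variables with indices at most $i$ are independent of
those with indices greater than $i$.
\end{quote}
To see this, take $a<i<b$. The collections $(Z_a^+,W_{a+1}^i)$ and
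$(W_{i+1}^b,Z_b^-)$ are independent. Since $Z_i^+$ is a function of the first
and $Z_i^-$ is a function of the second, they remain independent given $Z_i$.
The variables on each side of $i$ are functions of $Z_i$ and the corresponding
collection.

The entry states $(Z_0^+,Z_n^-)$ are independent of $W_1^n$. Conditioning on
them changes each quantity in (\ref{small}) by at most $\log S$. By Step 1,
(\ref{small}) holds for the stationary process as well.

\medskip\noindent
{\it Step 3: there is no residual ambiguity.} Fix $k$, and split $W_1^{nk}$
into $n$ blocks of length $k$. By the chain rule, (M), and stationarity,
\begin{align}
H(W_1^{nk}|U_1^{nk},V_1^{nk})
&\ge\sum_{j=0}^{n-1}
H(W_{jk+1}^{jk+k}|W_1^{jk},Z_{jk},U_1^\infty,V_1^\infty)\nonumber\\
&=nH(W_1^k|Z_0,U_1^\infty,V_1^\infty).
\end{align}
The left--hand side is $o(n)$, and so
\begin{equation}
\label{zero}
H(W_1^k|Z_0,U_1^\infty,V_1^\infty)=0\qquad\mbox{for every }k.
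\end{equation}
Conditioning also on $Z_k$, and using (M) at $k$, we get
\begin{equation}
\label{zeroblock}
H(W_1^k|Z_0,Z_k,U_1^k,V_1^k)=0.
\end{equation}

\medskip\noindent
{\it Step 4: proof of part 1.} By (M),
$I(V_{jk+1}^{jk+k};V_1^{jk})\le H(Z_{jk})\le\log S$. Therefore,
\begin{equation}
I(U_1^{nk};V_1^{nk})\ge
\sum_{j=0}^{n-1}I(U_{jk+1}^{jk+k};V_{jk+1}^{jk+k}|V_1^{jk})
\ge n\,[I(U_1^k;V_1^k)-\log S].
\end{equation}
The left--hand side is $o(n)$, so $I(U_1^k;V_1^k)\le\log S$.

Let $U'$ be $U_1^k$ together with the first encoder's components of the exit
states $(Z_k^+,Z_0^-)$. Define $V'$ in the same way for the second encoder. The
exit states and the entry states contribute at most $\log S$ bits each, and so
\begin{equation}
I(U';V'|Z_0^+,Z_k^-)\le I(U_1^k;V_1^k)+2\log S\le3\log S.
\end{equation}
Fix a value of the entry states $(Z_0^+,Z_k^-)$ that has positive probability.
Then $U'$ is a function of $X_1^k$, and $V'$ is a function of $Y_1^k$. By
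(\ref{zeroblock}), these two functions form a zero--error code. For at least
one such value, $I(U';V')\le3\log S$. By (\ref{identity}), Huffman codes for
$U'$ and $V'$ then have a total expected length of at most
$kH(X,Y)+3\log S+2$. This proves part 1.

\medskip\noindent
{\it Step 5: proof of part 2.} Under the additional assumption, the hypotheses
of the theorem still hold if the second encoder is replaced by the identity
map, with trivial states. We make this replacement, so that $V_i=Y_i$, and the
states are driven by the first source alone.

By (M) at $0$ and at $n$, and by (\ref{small}),
\begin{equation}
I(Y_1^n;\bU)\le I(Y_1^n;U_1^n,Z_0,Z_n)\le I(Y_1^n;U_1^n)+2\log S=o(n).
\end{equation}
Since the letters $Y_i$ are independent and the process is stationary,
$I(Y_1^{nk};\bU)\ge nI(Y_1^k;\bU)$. Hence $I(Y_1^k;\bU)=0$ for every $k$, which
means that $\bY$ and $\bU$ are independent.

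Let $\bY_{\ne k}$ denote $\bY$ with $Y_k$ removed, and define
\begin{equation}
T_k=(Z_0,\bU,\bY_{\ne k}),\qquad k\ge1.
\end{equation}
The states and $\bU$ depend on the source only through the letters $X_i$, so
$T_k-X_k-Y_k$ is a Markov chain. By (\ref{zero}), $H(X_k|T_k,Y_k)=0$. Moreover,
$Y_k$ is independent of $(\bU,\bY_{\ne k})$, and therefore
\begin{align}
I(Y_k;T_k)&=H(Z_0|\bU,\bY_{\ne k})-H(Z_0|\bU,\bY)\nonumber\\
&\le H(Z_0|\bU,Y_{-\infty}^{k-1})-H(Z_0|\bU,\bY).
\end{align}
The last expression tends to zero as $k\to\infty$, by the martingale
convergence theorem, because $Z_0$ takes finitely many values.

Let $J_k\subseteq\calX$ be the support of the conditional distribution of $X_k$
given $T_k$. It is a function of $T_k$, and it contains $X_k$ almost surely. It
is also almost surely an independent set of $G_X$. Indeed, suppose that two of
its members had a common partner $y$. By the Markov chain, $Y_k=y$ would have
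positive probability given $T_k$, and both members would remain possible given
$T_k$ and $Y_k=y$. Since $H(X_k|T_k,Y_k)=0$, this has probability zero.

We have obtained a sequence of channels $P_{J_k|X_k}$, each of which maps $x$
to an independent set containing $x$, with $J_k-X_k-Y_k$ and
$I(J_k;Y_k)\le I(T_k;Y_k)\to0$. The set of such channels is compact. The output
$U$ of a limiting channel satisfies $U-X-Y$ and $I(U;Y)=0$. An independent set
contains at most one partner of each $y$, so $H(X|U,Y)=0$. This proves
(\ref{single}). Finally, $I(X;U)=I(U;Y)+I(X;U|Y)=H(X|Y)$, and taking $V=Y$
gives $\Delta_1=0$.

\begin{thebibliography}{99}

\bibitem{AO95}
N.~Alon and A.~Orlitsky, ``Repeated communication and Ramsey graphs,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~41, no.~5, pp.~1276--1289, 1995.

\bibitem{AO96}
N.~Alon and A.~Orlitsky, ``Source coding and graph entropies,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~42, no.~5, pp.~1329--1339, 1996.

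\bibitem{CLR24}
N.~Charpenay, M.~Le~Treust, and A.~Roumy, ``On the linearization of optimal
rates for independent zero--error source and channel problems,''
arXiv:2407.02281.

\bibitem{Erdos47}
P.~Erd\H{o}s, ``Some remarks on the theory of graphs,''
{\it Bull.\ Amer.\ Math.\ Soc.}, vol.~53, pp.~292--294, 1947.

\bibitem{GW90}
F.~Guo and Y.~Watanabe, ``On graphs in which the Shannon capacity is
unachievable by finite product,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~36,
no.~3, pp.~622--623, 1990.

\bibitem{Hales73}
R.~S.~Hales, ``Numerical invariants and the strong product of graphs,''
{\it J.\ Combin.\ Theory Ser.~B}, vol.~15, pp.~146--155, 1973.

\bibitem{Korner73}
J.~K\"orner, ``Coding of an information source having ambiguous alphabet and
the entropy of graphs,'' in {\it Trans.\ 6th Prague Conf.\ on Information
Theory}, pp.~411--425, 1973.

\bibitem{KTRR03}
P.~Koulgi, E.~Tuncel, S.~L.~Regunathan, and K.~Rose, ``On zero--error coding of
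correlated sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~49, no.~11,
pp.~2856--2873, 2003.

\bibitem{LS25}
N.~Lavi and I.~Sason, ``Advances in the Shannon capacity of graphs,''
arXiv:2509.24600.

\bibitem{LM95}
D.~Lind and B.~Marcus, {\it An Introduction to Symbolic Dynamics and Coding},
Cambridge University Press, 1995.

\bibitem{Meiburg24}
A.~Meiburg, ``Bounding the graph capacity with quantum mechanics and finite
automata,'' arXiv:2403.10985.

\bibitem{Merhav20}
N.~Merhav, ``On more general distributions of random binning for Slepian--Wolf
encoding,'' arXiv:2009.08839.

\bibitem{Sch61}
M.~P.~Sch\"utzenberger, ``A remark on finite transducers,''
{\it Information and Control}, vol.~4, pp.~185--196, 1961.

\bibitem{Shamir79}
A.~Shamir, ``How to share a secret,'' {\it Commun.\ ACM}, vol.~22, no.~11,
pp.~612--613, 1979.

\bibitem{Shannon56}
C.~E.~Shannon, ``The zero error capacity of a noisy channel,''
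{\it IRE Trans.\ Inform.\ Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{SW73}
D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information
sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~19, no.~4, pp.~471--480,
1973.

\bibitem{Wit76}
H.~S.~Witsenhausen, ``The zero--error side information problem and chromatic
numbers,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~22, no.~5, pp.~592--593,
1976.

\end{thebibliography}
\end{document}
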